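\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\A}{\mathscr A}
\newcommand{\B}{\mathscr B}
\newcommand{\K}{\mathcal K}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathsf C}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\textbf{#1}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{The frequency limit of statistical inference for\\ exponential functionals of L\'evy processes}
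\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belomestny and Panov estimate the Laplace exponent $\psi$ of a L\'evy process from $n$ observations of a stationary generalized Ornstein--Uhlenbeck process, using only its marginal law. Their method reaches the frequencies $\kappa\log n$ with $\kappa<1/(2\gamma)$, where $\gamma$ is the exponential decay rate of the Mellin transform of this law. We determine how far any method can go. We assume an exponential moment condition, jumps of both signs, and that $\psi$ grows with a power $\alpha\in(0,2]$ of the frequency, in a fixed direction of the open right half-plane. For a sampling step $\Delta_n\ge n^{-o(1)}$, the largest estimable frequency has the order $\max\{\log n,(\log n/\Delta_n)^{1/\alpha}\}$. If $\Delta_n(\log n)^{\alpha-1}\to\infty$, it equals $(1+o(1))\log n/(2\gamma)$, even for estimators that use the dependence in the data. For jump diffusions with smooth L\'evy densities and $\Delta_n\log n\to\infty$, we deduce the minimax risks for the L\'evy triplet with exact constants.
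\end{abstract}

\tableofcontents

\section{Introduction}

Let $\xi=(\xi_t)_{t\ge0}$ be a L\'evy process drifting to $+\infty$, and put $A_t=\int_0^te^{-\xi_\tau}d\tau$. The law of the exponential functional $A_\infty$ is invariant for the generalized Ornstein--Uhlenbeck process
\begin{equation}\label{GOU}
X_t=e^{-\xi_t}\Bigl(X_0+\int_0^te^{\xi_\tau}d\tau\Bigr),
\end{equation}
see Carmona, Petit and Yor \cite{CPY}. Applications of these objects are described in the surveys by Bertoin and Yor \cite{BY} and by Minchev and Savov \cite{MSsurvey}.

Write $\psi(s)=-\log\E[e^{-s\xi_1}]$ for the Laplace exponent and $M(s)=\E[A_\infty^s]$ for the Mellin transform. They are linked by the recursion
\begin{equation}\label{rec}
\psi(s)M(s)=sM(s-1),
\end{equation}
see Maulik and Zwart \cite{MZ} and Kuznetsov, Pardo and Savov \cite{KPS}. Belomestny and Panov \cite{BP13} turned \eqref{rec} into a statistical method. They observe the stationary process \eqref{GOU} at times $t_0<\dots<t_n$, replace $M$ by empirical moments, and read the L\'evy triplet off the resulting estimate of $\psi(u+\ii v)$ at large frequencies $v$. If $|M(u+\ii v)|$ decays like $e^{-\gamma|v|}$, the estimate is accurate up to
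\begin{equation}\label{cut}
V_n=\kappa\log n,\qquad \kappa<1/(2\gamma),
\end{equation}
and the errors for the triplet are powers of $1/V_n$.

There are two reasons to hope for more. The bound \eqref{cut} only shows where one particular estimator breaks down. Moreover, this estimator ignores the order of the observations, although the transitions of $X$ also carry information about $\xi$. The lower bounds in \cite{BP13} and in its later version \cite{BP15} settle neither point: they are formulated for independent copies of $A_\infty$ and do not identify constants (see also Remark~\ref{rem:c}). We know of no published lower bound for the dependent sample.

This paper answers both questions when $\psi(u+\ii v)$ grows like $v^\alpha$, $0<\alpha\le2$, in a fixed direction of the open right half-plane, and $\psi(2u)>0$ for the chosen $u>1/2$. The parameter set is a small neighbourhood of any such process, obtained by adding rare jumps of both signs. Let $t_k=k\Delta_n$ with $\Delta_n\ge n^{-o(1)}$.
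\begin{enumerate}
\item The largest frequency at which $\psi$ can be estimated consistently, uniformly over the neighbourhood, has the order
\begin{equation}\label{Hn}
H_n=\max\bigl\{\log n,\ (\log n/\Delta_n)^{1/\alpha}\bigr\}.
\end{equation}
\item If the observations are independent, or more generally if
\begin{equation}\label{sparse}
\Delta_n(\log n)^{\alpha-1}\to\infty,
\end{equation}
then this frequency is $(1+o(1))\log n/(2\gamma)$. Thus even the constant in \eqref{cut} cannot be improved.
\end{enumerate}
These statements are contained in Theorems~\ref{upper} and~\ref{lower}. For a fixed step they show a transition at $\alpha=1$. If $\alpha>1$, the dependence does not move the limit to first order. If $\alpha<1$, it raises the limit from $\log n$ to $(\log n)^{1/\alpha}$.

The sharp frequency limit leads to sharp risks. Theorem~\ref{exact} treats jump diffusions with smooth L\'evy densities on $\R$, observed with $\Delta_n\log n\to\infty$. It gives the exact asymptotic minimax risks for the jump intensity, the drift, the volatility and, over a Sobolev ball, the weighted L\'evy density. For instance, over a Sobolev ball of order $r$ and radius $L$, the root mean square risk for the drift is
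\[
(1+o(1))\,L\sqrt{\pi(2r+3)}\,\Bigl(\frac{\pi}{\log n}\Bigr)^{r+3/2}.
\]
Under the sup-norm smoothness condition of \cite{BP13}, the rates for the three parameters are $(\log n)^{-(r+1)}$, $(\log n)^{-(r+2)}$ and $(\log n)^{-(r+3)}$. These are the squares of the rates known, under analogous conditions, for $n$ low-frequency increments of $\xi$ itself \cite{BR15}.

Our lower bounds need jumps of both signs, so they do not cover classes that consist only of subordinators. When \eqref{sparse} fails, we find the order of the frequency limit but not its constant.

The main task is to show that two Laplace exponents which almost agree for $|v|\le V$ have transition laws at a distance $e^{-\gamma V+o(V)}$ under \eqref{sparse}. This is not obvious, because the dynamics \eqref{GOU} mixes all frequencies. We solve the difference equation for the resolvent of $X$ and continue the solution to a sector reaching into the left half-plane of the resolvent variable. This gives one estimate that is good at high frequencies and another that is good at low frequencies. Their geometric mean has exactly the required exponent.

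Several ingredients come from earlier work. Patie and Savov \cite{PS} solved \eqref{rec} for general, possibly killed, L\'evy processes and studied the decay of $M$. Barker and Savov \cite{BS} and Minchev and Savov \cite{MS} studied $A_t$ through its Laplace transform in time. Solving a difference equation by a Cauchy integral with a periodic kernel is classical; see Doumic, Escobedo and Tournus \cite{DET} for a related inverse problem. Hypotheses that agree on a band of frequencies were used by Belomestny and Rei\ss{} \cite{BR06} and Jacod and Rei\ss{} \cite{JR}. The passage from the frequency limit to exact constants uses the duality of optimal recovery (Donoho \cite{Donoho}) and the dominance of the bias, which is familiar from supersmooth deconvolution (Butucea and Tsybakov \cite{BT}).

Section~\ref{sec:ass} lists the assumptions and gives examples. Section~\ref{sec:est} defines the estimators. The upper and lower bounds are proved in Section~\ref{sec:th}, and the analysis of the transition laws is carried out in the Appendix.

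\section{Assumptions on the model}\label{sec:ass}

\subsection{The Laplace exponent and the sampling scheme}

Fix $u>1/2$. Put $\br v=\max\{1,|v|\}$ and
\[
\nu_*(x)=\frac1{(1+x^2)(1+e^{-2ux})},\qquad x\in\R .
\]
We consider families of L\'evy processes that satisfy some of the following conditions, with common constants $K>0$, $\alpha\in(0,2]$ and $\gamma\in(0,\pi)$.
\begin{description}
\item[(B1)] $\psi(2u)\ge1/K$.
\item[(B2)] For $0\le\beta\le2u$,
\[
|\psi(\beta+\ii v)|\le K\br v^\alpha\quad(v\in\R),\qquad \Ree\psi(\beta+\ii v)\ge|v|^\alpha/K\quad(|v|\ge K),
\]
and $\arg\psi(\beta+\ii v)\to\pi/2-\gamma$ as $v\to+\infty$, uniformly in $\beta$ and over the family.
\item[(B3)] The L\'evy measure satisfies $\nu(dx)\ge K^{-1}\nu_*(x)\,dx$.
\end{description}
Condition (B1) and the restriction $u>1/2$ give finite variances to $A_\infty^u$ and $A_\infty^{u-1}$. By Lemma~\ref{repr}, $\log|M(u+\ii v)|\sim-\gamma|v|$, so $\gamma$ has the same meaning as in \eqref{cut}. Since $\psi$ is concave on $[0,2u]$, we have $\Ree\psi(\beta+\ii v)\ge\psi(\beta)\ge\beta/(2uK)$. Hence
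\begin{equation}\label{sector}
\Ree\psi(\beta+\ii v)\asymp|\psi(\beta+\ii v)|\asymp\br v^\alpha,\qquad v\in\R,
\end{equation}
for $\beta$ in compact subsets of $(0,2u]$. All implied constants and $o(\cdot)$ terms below are uniform over the family.

Let $\xi^\circ$ be a single process satisfying (B1) and (B2). Its neighbourhood $\B_\eta$ consists of the sums of $\xi^\circ$ and an independent compound Poisson process whose L\'evy density lies between $\eta\nu_*$ and $3\eta\nu_*$. This changes $\psi$ by $O(\eta)$ on the strip $0\le\Ree s\le2u$. We always take $\eta>0$ so small that $\B_\eta$ satisfies (B1)--(B3), with a larger $K$.

\head{Example 1.} The stable subordinator has $\psi(s)=s^\alpha$ with $\alpha<1$. It satisfies (B1) and (B2) with $\gamma=\pi(1-\alpha)/2$.

\head{Example 2.} Let $\psi(s)=cs-s^\alpha$ with $1<\alpha\le2$ and $c>(2u)^{\alpha-1}$. This is a stable process without negative jumps, or a Brownian motion, with a drift. Here $\gamma=\pi(3-\alpha)/2$.

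\medskip
The data are $X_{t_0},\dots,X_{t_n}$, where $X$ is stationary and the deterministic times satisfy $t_k-t_{k-1}\ge\Delta_n$. The value $\Delta_n=\infty$ stands for independent copies of $A_\infty$. Throughout the paper we assume that
\[
\log(1+1/\Delta_n)=o(\log n).
\]
In particular $H_n=n^{o(1)}$.

\subsection{Jump diffusions}

Let $\xi$ be the sum of a drift $ct$, a Brownian motion with variance $\sigma^2$, and a compound Poisson process with L\'evy density $\nu$ on $\R$. Put $a=\int\nu$ and $\bar\nu(x)=e^{-ux}\nu(x)$. Fix an integer $r\ge1$ and numbers $p\in(1,\infty]$, $L>0$, $K>u+2$, and let $1/p+1/p'=1$. The class $\A$ is defined by
\[
K^{-1}\le\sigma^2\le K,\qquad |c|\le K,\qquad a\le K,\qquad\psi(2u)\ge1/K,\qquad\|\bar\nu^{(r)}\|_{L^p(\R)}\le L .
\]
For $p=\infty$ the last condition is assumption (A3) of \cite{BP13}. We have
\[
\psi(s)=a+cs-\frac{\sigma^2s^2}2-\int e^{-sx}\nu(x)\,dx ,
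\]
and $\psi(2u)>0$ gives $\int e^{-2ux}\nu(x)\,dx\le(2u+1)K$. Therefore $\A$ satisfies (B1) and (B2), with a larger $K$, for $\alpha=2$ and $\gamma=\pi/2$.

\begin{rem}\label{rem:c}
Theorem 5.4 of \cite{BP13} asserts the lower bound $(\log n)^{-(r+2)}$ for the drift, over subordinators whose Mellin transform $M$ decays exponentially. This cannot hold as stated. Exponential decay makes the density of $\log A_\infty$ real analytic on $\R$, whereas a subordinator with $c>0$ has $A_\infty\le1/c$. So $c=0$ on that whole class. Theorem~\ref{exact} shows that the asserted rate is the correct one on $\A$ with $p=\infty$.
\end{rem}

\section{Estimation of the L\'evy triplet}\label{sec:est}

\subsection{Estimation of the Laplace exponent}

Let $\hat M_n(s)=n^{-1}\sum_{k=1}^nX_{t_k}^s$. For $s=u+\ii v$, let $\hat\psi_n(s)$ be the projection of
\[
s\,\hat M_n(s-1)/\hat M_n(s)
\]
onto the disc $\{|z|\le\log^3n\}$. Apart from the projection, this is the estimator of \cite{BP13}. Here and below, an estimator is set to zero when its formula is undefined.

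The second estimator uses the transitions, and requires $t_k=k\Delta_n$. When $X_0$ is large, $X_t/X_0$ is close to $e^{-\xi_t}$. So we put $\vartheta=1/(8u+4)$ and $\rho_n(x)=\min\{1,(x-n^\vartheta)_+\}$, and estimate $\varphi(s)=e^{-\Delta_n\psi(s)}$ by
\[
\hat\varphi_n(s)=\frac{\sum_{k=1}^n\rho_n(X_{t_{k-1}})\,(X_{t_k}/X_{t_{k-1}})^s}{\sum_{k=1}^n\rho_n(X_{t_{k-1}})} .
\]
To select the branch of the logarithm, take $J=\lceil n^{\vartheta/8}\rceil$ and $s_j=u+\ii vj/J$. Using principal values, define
\begin{equation}\label{check}
\check\psi_n(u+\ii v)=-\frac1{\Delta_n}\Bigl[\log\hat\varphi_n(u)+\sum_{j=1}^J\log\frac{\hat\varphi_n(s_j)}{\hat\varphi_n(s_{j-1})}\Bigr].
\end{equation}

\subsection{Estimation of $a$, $c$ and $\sigma$}

For a process in $\A$, write
\begin{equation}\label{theta}
\psi(u+z)=\theta_0-\theta_1z+\theta_2z^2-\int e^{-zx}\bar\nu(x)\,dx .
\end{equation}
The parameters of interest are
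\begin{equation}\label{mu}
\mu_0:=a=\theta_0+u\theta_1+u^2\theta_2,\qquad\mu_1:=c=-\theta_1-2u\theta_2,\qquad\mu_2:=\sigma^2/2=-\theta_2 .
\end{equation}
Let $\EE$ be the space of real Schwartz functions whose Fourier transforms have compact support in $(-1,1)$. For $j=0,1,2$, put
\[
\EE_j=\bigl\{\K\in\EE:\ \K^{(r+l)}(0)=\mathbf 1_{\{l=j\}}\text{ for }l=0,1,2\bigr\},\qquad \CC_j=\inf_{\K\in\EE_j}\|\K\|_{p'} .
\]
On $\EE$ the three derivatives are linearly independent functionals, and each is given by integration against a Schwartz function. Hence $0<\CC_j<\infty$.

\head{Algorithm 1.} Take $V_n=\kappa\log n$ with $\kappa<1/\pi$.
\begin{enumerate}
\item Choose $\K_j\in\EE_j$ and define the weight $w_j$ by $\K_j^{(r)}(x)=\int_{-1}^1w_j(y)e^{-\ii yx}dy$.
\item Compute $\hat\theta_j=V_n^{-j}\int_{-1}^1w_j(y)\,\hat\psi_n(u+\ii yV_n)\,dy$ for $j=0,1,2$.
\item Obtain $\hat\mu_0,\hat\mu_1,\hat\mu_2$ from \eqref{mu}.
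\end{enumerate}

\subsection{Recovering the L\'evy density}

\head{Algorithm 2.} Take $V_n$ as above.
\begin{enumerate}
\item Find the complex polynomial $\hat P$ of degree at most two that minimizes
\[
\int_{-V_n}^{V_n}v^{2r}|\hat\psi_n(u+\ii v)-P(v)|^2dv .
\]
\item Estimate $\bar\nu$ by
\[
\bar\nu_n(x)=\frac1{2\pi}\int_{-V_n}^{V_n}e^{\ii vx}\bigl(\hat P(v)-\hat\psi_n(u+\ii v)\bigr)dv .
\]
\end{enumerate}
The risk of this estimator involves the constant $\CC_\nu\ge1$ given by
\[
\CC_\nu^2=\max_{P\ne0,\ \deg P\le2}\ \frac{\int_{-1}^1|P(y)|^2dy}{\int_{-1}^1y^{2r}|P(y)|^2dy} .
\]
Both algorithms follow the spectral scheme of \cite{BR06,BP13}, with weights chosen to give the best constants.

\section{Theoretical study}\label{sec:th}

We begin with the upper bounds. Part (i) is a version of Theorem 5.1 of \cite{BP13} which is uniform over the family and needs no mixing assumption.

\begin{thm}\label{upper}
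Consider a family satisfying (B1) and (B2).
\begin{enumerate}
\item[(i)] If $0<\kappa<1/(2\gamma)$, then, uniformly over the family and over $|v|\le\kappa\log n$,
\[
\E|\hat\psi_n(u+\ii v)-\psi(u+\ii v)|^2\le n^{2\gamma\kappa-1+o(1)} .
\]
\item[(ii)] Suppose also that (B3) holds, $t_k=k\Delta_n$ and $\Delta_n\le(\log n)^{1-\alpha}$. There is $\kappa_0>0$ such that, uniformly over the family and over $|v|\le\kappa_0H_n$,
\[
\PP\bigl\{|\check\psi_n(u+\ii v)-\psi(u+\ii v)|>n^{-\vartheta/4}\bigr\}\to0 .
\]
\end{enumerate}
\end{thm}

If $\Delta_n>(\log n)^{1-\alpha}$, then $H_n=\log n$ and part (i) already reaches the order \eqref{Hn}.

\begin{proof}
\textbf{1.} For $s=\beta+\ii v$ with fixed $\beta$, and for $x,y>0$ and $0<\eps\le1$,
\begin{equation}\label{holder}
|x^s-y^s|\lesssim\br v\max\{x^\beta,y^\beta\}\min\{1,|\log(x/y)|\}\lesssim\br v\,(x^{\beta-\eps}+y^{\beta-\eps})\,|x-y|^\eps .
\end{equation}
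Let $X'$ be driven by the same $\xi$ and start from an independent copy of $X_0$. Then $X'_t$ is independent of $X_0$ and $X_t-X_t'=(X_0-X_0')e^{-\xi_t}$. By Lemma~\ref{mom}, $\E|X_t-X'_t|^{2u}\lesssim e^{-t/K}$.

Take $\beta\in\{u-1,u\}$, and $\eps$ so small that $2u(\beta-\eps)/(u-\eps)\in(-1,2u]$. Apply \eqref{holder}, H\"older's inequality with the exponents $u/(u-\eps)$ and $u/\eps$, and Lemma~\ref{mom}. This gives
\[
|\operatorname{Cov}(X_0^s,X_t^s)|\le\|X_0^s\|_2\,\|X_t^s-(X_t')^s\|_2\lesssim\br v\,e^{-\eps t/(2uK)} .
\]
Hence $\E|\hat M_n(s)-M(s)|^2\lesssim\br v(1+1/\Delta_n)/n$.

\step{2.} Let $s=u+\ii v$ with $|v|\le\kappa\log n$. By \eqref{rec},
\[
\frac{s\hat M_n(s-1)}{\hat M_n(s)}-\psi(s)=\frac{s(\hat M_n-M)(s-1)-\psi(s)(\hat M_n-M)(s)}{\hat M_n(s)} .
\]
Lemma~\ref{repr} gives $|M(s)|\ge n^{-\gamma\kappa-o(1)}$. For large $n$ the disc contains $\psi(s)$, so the projection does not increase the error. Thus the event $|\hat M_n(s)|\ge|M(s)|/2$ contributes at most $n^{2\gamma\kappa-1+o(1)}$ to the risk. By Chebyshev's inequality the same bound holds for the probability of the complement, where the error is at most $2\log^3n$. This proves (i).

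\step{3.} For (ii), Lemma~\ref{dens} with $\eps=1$ gives $\E\rho_n(X_0)\gtrsim n^{-\vartheta(2u+1)}=n^{-1/4}$. The function $\rho_n$ is bounded and $1$-Lipschitz, so the coupling of Step 1 shows that the denominator of $\hat\varphi_n$ has variance at most $n^{1+o(1)}$. With probability tending to one, the denominator is therefore $\gtrsim n^{3/4}$.

Let $x\ge n^\vartheta$ and $\Ree s=u$. Given $X_0=x$, we have $X_{\Delta_n}/x=e^{-\xi_{\Delta_n}}+B_{\Delta_n}/x$, with $B$ as in Lemma~\ref{mom}. That lemma and \eqref{holder} with $\eps=1/2$ give
\[
\bigl|\E_x(X_{\Delta_n}/x)^s-\varphi(s)\bigr|\lesssim\br v\,n^{-\vartheta/2},\qquad\E_x|(X_{\Delta_n}/x)^s|^2\lesssim1 .
\]
After subtraction of the conditional means, the numerator of $\hat\varphi_n(s)$ is a martingale with variance $O(n)$. Its modulus exceeds $n^{3/4-\vartheta/2}$ with probability $O(n^{\vartheta-1/2})$. A union bound shows that, with probability tending to one,
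\[
\max_{0\le j\le J}|\hat\varphi_n(s_j)-\varphi(s_j)|\le n^{-\vartheta/2+o(1)} .
\]

\step{4.} We have $\Delta_nH_n^\alpha=\log n$. Choose $\kappa_0$ with $K\kappa_0^\alpha\le\vartheta/8$. Then $|\varphi(s_j)|\ge n^{-\vartheta/8}$, so on the above event all the ratios $\hat\varphi_n(s_j)/\varphi(s_j)$ are within $n^{-3\vartheta/8+o(1)}$ of one. Cauchy's estimate for $\psi'$ gives $\Delta_n|\psi(s_j)-\psi(s_{j-1})|\le n^{o(1)}/J\to0$. Consequently the sum in \eqref{check} telescopes, and $\check\psi_n-\psi=-\Delta_n^{-1}\log(\hat\varphi_n/\varphi)$ at the point $u+\ii v$. This proves (ii).
\end{proof}

The next theorem is the central result. It says that the whole sample, with its order and its times, cannot detect a change of $\psi$ at higher frequencies.

\begin{thm}\label{main}
Let $\psi_0,\psi_1$, which may depend on $n$, be the Laplace exponents of two members of a fixed family satisfying (B1)--(B3). Suppose that, for large $n$,
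\begin{equation}\label{close}
|\psi_1(s)-\psi_0(s)|\le e^{-2\pi V_n}\qquad\text{for }0\le\Ree s\le2u,\quad|\Imm s|\le V_n .
\end{equation}
Assume one of the following:
\begin{enumerate}
\item[(a)] condition \eqref{sparse} holds and $V_n=\kappa\log n$ with $\kappa>1/(2\gamma)$;
\item[(b)] $V_n=\kappa_1H_n$, where $\kappa_1$ is a sufficiently large constant depending on the family.
\end{enumerate}
Then the laws $\PP_0,\PP_1$ of $(X_{t_0},\dots,X_{t_n})$ satisfy $\|\PP_1-\PP_0\|_{TV}\to0$.
\end{thm}

\begin{proof}
\textbf{1.} In case (a), fix $\eps\in(0,1/4]$ with $1+3\eps<2\gamma\kappa$. In case (b), take $\eps=1/4$. Let $f^j_t(x,\cdot)$ be the density of $\log X_t$ given $X_0=x$ under $\psi_j$, where $t=\infty$ refers to the stationary density. The Fourier transform of $e^{\beta y}f_t^j(x,y)$ is $M^j_t(x,\beta+\ii v)=\E_x^j[X_t^{\beta+\ii v}]$. By Lemma~\ref{dens} and Plancherel's identity, for $t\in[\Delta_n,\infty]$,
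\[
\chi_t^2(x):=\int\frac{(f^1_t-f^0_t)^2}{f^0_t}(x,y)\,dy\le n^{o(1)}(1+x)^\eps\sum_\beta\int|M_t^1-M_t^0|^2(x,\beta+\ii v)\,dv .
\]
The sum is over $\beta=-(1+\eps)/2$ and $\beta=u+\eps/2$. On both lines we apply Proposition~\ref{comp} with some $\beta_1\le u+\eps$, and get
\[
\chi^2_t(x)\le n^{o(1)}\Lambda_n^2\,(1+x)^{2u+3\eps}.
\]
Here $\Lambda_n=n^{-\gamma\kappa+o(1)}$ in case (a) and $\Lambda_n=O(1/n)$ in case (b).

\step{2.} Let $\tilde\PP_0$ be the law of the following chain. It starts from the stationary law of $\psi_0$. It moves according to $\psi_0$ from states $x\le n$, and according to $\psi_1$ from states $x>n$. By Lemma~\ref{mom},
\[
\|\tilde\PP_0-\PP_0\|_{TV}\le\PP_0\bigl\{\max_kX_{t_k}>n\bigr\}\lesssim n^{1-2u}\to0 .
\]
The Kullback--Leibler divergence is bounded by the $\chi^2$-divergence. Its chain rule and the bound $\E_1(1+X_0)^{2u}\lesssim1$ yield
\[
KL(\PP_1\,|\,\tilde\PP_0)\le\chi^2_\infty+\sum_{k=1}^n\E_1\bigl[\chi^2_{t_k-t_{k-1}}(X_0);\,X_0\le n\bigr]\le n^{1+3\eps+o(1)}\Lambda_n^2\to0 .
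\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{thm}\label{lower}
Let $\B_\eta$ be the neighbourhood of a process satisfying (B1) and (B2). Suppose that either
\begin{enumerate}
\item[(a)] condition \eqref{sparse} holds and $v_n\ge\kappa\log n$ with $\kappa>1/(2\gamma)$, or
\item[(b)] $v_n\ge2\kappa_1H_n$, with $\kappa_1$ from Theorem~\ref{main}.
\end{enumerate}
Then there is $\eta'>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\psi_n^*}\ \sup_{\B_\eta}\ \PP\bigl\{|\psi^*_n-\psi(u+\ii v_n)|\ge\eta'\bigr\}\ge\frac12,
\]
where the infimum is over all estimators based on $X_{t_0},\dots,X_{t_n}$.
\end{thm}

\begin{proof}
Choose $\eta'$ with $\eta'e^{-x^2/2}\le\eta\nu_*(x)$ on $\R$. Add to $\xi^\circ$ the jumps with L\'evy densities $2\eta\nu_*(x)\pm\eta'e^{-x^2/2}\cos(v_nx)$. Both processes belong to $\B_\eta$, and
\[
\psi_+(s)-\psi_-(s)=\eta'\sqrt{2\pi}\,\bigl(2e^{-v_n^2/2}-e^{(s-\ii v_n)^2/2}-e^{(s+\ii v_n)^2/2}\bigr).
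\]
At $s=u+\ii v_n$ the modulus tends to $\eta'\sqrt{2\pi}e^{u^2/2}>2\eta'$. In both cases there is a sequence $V_n$ allowed in Theorem~\ref{main} with $v_n\ge(1+\eps)V_n$ for some $\eps>0$. On the rectangle in \eqref{close} the difference is $O(e^{-\eps^2V_n^2/2})$. Hence $\|\PP_+-\PP_-\|_{TV}\to0$. No value is within $\eta'$ of both $\psi_\pm(u+\ii v_n)$, so the two error probabilities add up to at least $1-o(1)$.
\end{proof}

\begin{thm}\label{exact}
Let $\Delta_n\log n\to\infty$. Then, for $j=0,1,2$,
\[
\lim_{n\to\infty}\Bigl(\frac{\log n}\pi\Bigr)^{r+j+1/p'}\inf_{\mu_n^*}\ \sup_\A\ \bigl(\E|\mu^*_n-\mu_j|^2\bigr)^{1/2}=L\,\CC_j .
\]
If $p=2$, then also
\[
\lim_{n\to\infty}\Bigl(\frac{\log n}\pi\Bigr)^{r}\inf_{\bar\nu_n^*}\ \sup_\A\ \bigl(\E\|\bar\nu^*_n-\bar\nu\|_2^2\bigr)^{1/2}=L\,\CC_\nu ,
\]
and the first three constants are given by
\[
\CC_0^2=\frac\pi4(2r+1)(2r+3)^2,\qquad\CC_1^2=\pi(2r+3),\qquad\CC_2^2=\frac\pi4(2r+5)(2r+3)^2 .
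\]
The infima are over all estimators based on $X_{t_0},\dots,X_{t_n}$. Algorithms 1 and 2 approach these limits as $\kappa\uparrow1/\pi$ and $\|\K_j\|_{p'}\downarrow\CC_j$.
\end{thm}

\begin{proof}
\textbf{1. Upper bounds.} By Theorem~\ref{upper}(i), replacing $\hat\psi_n$ by $\psi$ changes the risks of both algorithms by at most a negative power of $n$. After this replacement, \eqref{theta} and integration by parts give
\[
|\hat\theta_j-\theta_j|=V_n^{-j}\Bigl|\int\K_j^{(r)}(V_nx)\bar\nu(x)\,dx\Bigr|\le L\|\K_j\|_{p'}V_n^{-r-j-1/p'} .
\]
The system \eqref{mu} is triangular, so the same bound holds for $\hat\mu_j$ up to a factor $1+o(1)$.

Now let $p=2$ and $F(v)=\int e^{-\ii vx}\bar\nu(x)\,dx$. Let $P_F$ be the orthogonal projection of $F$ onto the polynomials of degree at most two in $L^2([-V_n,V_n],v^{2r}dv)$. After the same replacement, $\hat P-\psi=F-P_F$. Thus
\[
2\pi\|\bar\nu_n-\bar\nu\|_2^2=\int_{|v|\le V_n}|P_F|^2+\int_{|v|>V_n}|F|^2\le\CC_\nu^2V_n^{-2r}\int_\R v^{2r}|F|^2\le2\pi L^2\CC_\nu^2V_n^{-2r}.
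\]

\step{2. Two hypotheses.} Suppose that we are given real numbers $b_0,b_1,b_2$ and a bounded real function $g$ such that $g,\dots,g^{(r)}\in L^p$, $\|g^{(r)}\|_p\le1$, and the tempered distribution
\begin{equation}\label{T}
T(f)=\sum_{l=0}^2b_lf^{(l)}(0)-\int gf\qquad\text{vanishes on }\EE .
\end{equation}
Fix $L'\in(0,L)$ and $\kappa>1/\pi$, and put $V=\kappa\log n$. Define
\[
G_z(y)=e^{-y^2/(2V^2)-zy/V},\qquad g_n(x)=L'V^{-r+1/p}g(Vx)e^{-x^2/2},
\]
and $D(z)=L'V^{-r-1/p'}T(G_z)$. Explicitly,
\begin{equation}\label{D}
D(z)=L'V^{-r-1/p'}\Bigl(b_0-\frac{b_1z}V+\frac{b_2(z^2-1)}{V^2}\Bigr)-\int e^{-zx}g_n(x)\,dx .
\end{equation}
Choose $\eps>0$ with $(1-2\eps)\kappa>1/\pi$, and let $|\Ree z|\le u$, $|\Imm z|\le(1-2\eps)V$. In the formula
\[
G_z(y)=\frac V{\sqrt{2\pi}}\int e^{-(V\omega+\ii z)^2/2}e^{-\ii\omega y}d\omega
\]
insert a smooth cut-off which is supported in $(-1,1)$ and equals one on $[-1+\eps,1-\eps]$. The resulting function is annihilated by $T$. Every Schwartz seminorm of the remainder is $O(e^{-\eps^2V^2/4})$. Therefore
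\begin{equation}\label{Dsmall}
|D(z)|\lesssim e^{-\eps^2V^2/4},\qquad|\Ree z|\le u,\quad|\Imm z|\le(1-2\eps)V .
\end{equation}

Let $\psi^\circ$ correspond to $\sigma=1$, $c=u+1$ and $\nu^\circ=2\eta\nu_*$. The function $e^{-ux}\nu_*(x)$ is a Schwartz function. So for small $\eta$ all the inequalities defining $\A$ hold strictly, and $\|(\bar\nu^\circ)^{(r)}\|_p<L-L'$. Put
\[
\psi_\pm(s)=\psi^\circ(s)\pm\bigl(D(s-u)-D(-u)\bigr).
\]
These functions vanish at zero. By \eqref{D} and \eqref{Dsmall}, they have the form \eqref{theta} with
\[
\bar\nu_\pm=\bar\nu^\circ\pm g_n,\qquad\theta_j^\pm=\theta_j^\circ\pm L'V^{-r-j-1/p'}(b_j+o(1)) .
\]
Since $r>1/p$, we have $|g_n(x)|\le o(1)e^{-x^2/2}$, and so $\nu_\pm\ge\eta\nu_*$ for large $n$. Leibniz's rule gives $\|g_n^{(r)}\|_p\le L'+O(1/V)$. Hence, for large $n$, $\psi_\pm$ are Laplace exponents of processes in $\A$ that satisfy (B3) with a fixed constant.

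By \eqref{Dsmall}, Theorem~\ref{main}(a) applies with $V_n=(1-2\eps)V$, and $\|\PP_+-\PP_-\|_{TV}\to0$. Let a parameter take the values $m_\pm$ in a Hilbert space under the two hypotheses. Every estimator $m^*$ satisfies $\|m^*-m_+\|^2+\|m^*-m_-\|^2\ge\|m_+-m_-\|^2/2$. Integrating against $\PP_+\wedge\PP_-$, we get
\[
\max_\pm\E_\pm\|m^*-m_\pm\|^2\ge(1-o(1))\,\|m_+-m_-\|^2/4 .
\]
The root mean square risks for $\mu_j$ and, if $p=2$, for $\bar\nu$ are therefore at least
\[
L'V^{-r-j-1/p'}(|b_j|+o(1))\qquad\text{and}\qquad L'V^{-r}(\|g\|_2+o(1)).
\]
We may let $L'\uparrow L$ and $\kappa\downarrow1/\pi$. It remains to find $g$ with $b_j=\CC_j$, and $g$ with $\|g\|_2=\CC_\nu$.

\step{3. Extremal functions.} The number $\CC_j$ is the $L^{p'}$-distance from any element of $\EE_j$ to the subspace of $\EE$ on which the three derivatives $\K^{(r+l)}(0)$ vanish. Since $p'<\infty$, the Hahn--Banach theorem gives a real $h$ with $\|h\|_p\le1$ and real numbers $b_l$ with $b_j=\CC_j$ such that
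\[
\int h\K=\sum_{l=0}^2b_l\K^{(r+l)}(0),\qquad\K\in\EE .
\]
Put $T_0(f)=\sum_lb_lf^{(l)}(0)$. The last display says that $T_1=(-1)^rh-T_0^{(r)}$ vanishes on $\EE$.

Take $\chi\in\EE$ whose Fourier transform equals one near the origin. If $\boldsymbol\delta$ is the Dirac mass, all moments of $\boldsymbol\delta-\chi$ vanish. So $\boldsymbol\delta-\chi=Y^{(r)}$, where $Y,\dots,Y^{(r-1)}$ are bounded and rapidly decreasing. Define
\[
g=\chi*T_0+(-1)^rY*h .
\]
Then $g,\dots,g^{(r-1)}\in L^p\cap L^\infty$. Since $\chi*T_1=0$, we have $g^{(r)}=(-1)^rh$. Finally, $g-T_0=Y*T_1$ vanishes on $\EE$, which is \eqref{T}.

Let now $p=2$. The two quadratic forms in the definition of $\CC_\nu$ are real and split into even and odd parts. Hence the maximum is attained at some $P(y)=\sum_lb_l(-\ii y)^l$ with real $b_l$. The function $g(x)=(2\pi)^{-1}\int_{-1}^1P(y)e^{\ii yx}dy$ satisfies \eqref{T}. After the normalization $\|g^{(r)}\|_2=1$, it has $\|g\|_2=\CC_\nu$.

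\step{4. The constants for $p=2$.} By Plancherel's identity and the density of $C_c^\infty(-1,1)$ in $L^2(-1,1)$, the number $\CC_j^2/(2\pi)$ is the $j$-th diagonal entry of the inverse of the Gram matrix $\bigl(\int_{-1}^1y^{2r+l+l'}dy\bigr)_{l,l'=0}^2$. These entries are $(2r+1)(2r+3)^2/8$, $(2r+3)/2$ and $(2r+5)(2r+3)^2/8$.
\end{proof}

\section{Appendix. Additional proofs}

Conditions (B1) and (B2) are assumed throughout. We write $M_t(x,s)=\E_x[X_t^s]$ and $M_\infty(x,s)=M(s)$.

\begin{lem}\label{mom}
Write $X_t=X_0e^{-\xi_t}+B_t$. Then $\E B_t^{2u}\lesssim1$, $\E_xX_t^{2u}\lesssim(1+x)^{2u}$, and $M(\beta)\lesssim1$ for each fixed $\beta\in(-1,2u]$. For $-1<\Ree s<2u$, the function $t\mapsto M_t(x,s)$ is continuous on $(0,\infty)$, and
\[
R_q(s)=\int_0^\infty e^{-qt}M_t(x,s)\,dt
\]
converges absolutely for $\Ree q>0$. For $0<\Ree s<2u$, we have \eqref{rec} and
\begin{equation}\label{res}
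(q+\psi(s))R_q(s)=x^s+sR_q(s-1).
\end{equation}
\end{lem}

\begin{proof}
By time reversal $B_t$ has the law of $A_t$. Minkowski's inequality gives $\|A_\infty\|_{2u}\le\int_0^\infty e^{-t\psi(2u)/(2u)}dt\le2uK$, which proves the bounds on the nonnegative moments. For $\Ree s>0$ and $x\ge0$, differentiation of $(x+\int_0^te^{\xi_\tau}d\tau)^s$ in $t$ gives
\[
X_t^s=x^se^{-s\xi_t}+s\int_0^tX_\tau^{s-1}e^{-s(\xi_t-\xi_\tau)}d\tau .
\]
Take expectations, first for real $s$ by Tonelli's theorem and then for complex $s$:
\[
M_t(x,s)=x^se^{-t\psi(s)}+s\int_0^te^{-(t-\tau)\psi(s)}M_\tau(x,s-1)\,d\tau .
\]
The Laplace transform of this identity gives the convergence of $R_q(s-1)$ and \eqref{res}. Integration over the stationary law of $x$ gives \eqref{rec}, and with it the bound on the negative moments.

Let $\beta\in(-1,0)$. The case $x=0$ shows that $\E A_t^\beta$ is finite for almost all $t>0$, hence for all $t>0$ by monotonicity. So $\sup_{t\ge t_*}\E_xX_t^\beta<\infty$ for every $t_*>0$. Continuity in $t$ follows from stochastic continuity and uniform integrability.
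\end{proof}

\subsection{A formula for the transition law}

Fix $\beta\in(-1,2u)$. Choose $\beta_1,\beta_2$ such that
\[
\max\{\beta,0\}<\beta_1<\beta_2<\min\{\beta+1,2u\}
\]
and $[\beta_1,\beta_2]$ contains no integer. Note that $\beta_1$ can be arbitrarily close to $\max\{\beta,0\}$. Put
\[
m=\lfloor\beta_1\rfloor,\qquad s=\beta+\ii v,\qquad z=\beta_1+\ii w,\qquad\zeta=\beta_2+\ii\omega .
\]
We use the kernel $S(\zeta;s,z)=\frac12[\cot\pi(\zeta-s)-\cot\pi(\zeta-z)]$. For any three points with imaginary parts $\omega,v,w$, such that $\Ree(\zeta-s)$ and $\Ree(\zeta-z)$ stay away from the integers,
\begin{equation}\label{S}
S(\zeta;s,z)=\frac\ii2\bigl[\sgn(\omega-w)-\sgn(\omega-v)\bigr]+O\bigl(e^{-2\pi|\omega-v|}+e^{-2\pi|\omega-w|}\bigr).
\end{equation}
Suppose that $F$ is holomorphic on a closed strip $b-1\le\Ree\zeta\le b$ and is $O(e^{3\pi|\Imm\zeta|/2})$ there. Since $S$ has period one, the residue theorem gives, for interior points $s,s'$,
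\begin{equation}\label{cauchy}
F(s)-F(s')=\int_\R\bigl(F(b+\ii\omega)-F(b-1+\ii\omega)\bigr)S(b+\ii\omega;s,s')\,d\omega .
\end{equation}

For a small constant $\delta_0\le1/4$, and for $N\ge1$ and $0<\delta\le\delta_0$, define
\[
\Omega_{N,\delta}=\{q:\ \Ree q\ge-\delta_0N^\alpha-\delta|\Imm q|\}.
\]
Let $\Gamma_{N,\delta}$ be its boundary, oriented upwards. On this boundary $\Ree q\le-\delta|q|/2$. If $\delta_0$ is small enough, \eqref{sector} shows that, for $q\in\Omega_{N,\delta}$ and $\br\omega\ge N$,
\[
\Ree(q+\psi(\zeta))+\delta|\Imm(q+\psi(\zeta))|\ \ge\ \Ree\psi(\zeta)-\delta_0\br\omega^\alpha-\delta_0|\psi(\zeta)|\ \gtrsim\ \br\omega^\alpha .
\]
It follows that
\begin{equation}\label{size}
|q+\psi(\zeta)|\asymp|q|+\br\omega^\alpha,\qquad|\arg(q+\psi(\zeta))|\le\frac\pi2+2\delta-c_0\min\Bigl\{1,\frac{\br\omega^\alpha}{|q|}\Bigr\}
\end{equation}
with some $c_0>0$. The same holds on the line with real part $\beta_1$ and, if $N=1$, at the points $1,\dots,m$. In particular, the function $\phi_q(\omega)=\pi/2-\sgn(\omega)\arg(q+\psi(\zeta))$ satisfies
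\begin{equation}\label{phi}
c_0\min\{1,\br\omega^\alpha/|q|\}-2\delta\le\phi_q(\omega)\le3\pi/2 .
\end{equation}

For $q\in\Omega_{1,\delta_0}$, put $\ell_q(\zeta)=\log\zeta-\log(q+\psi(\zeta))$, with principal values, and
\[
W_q(s,z)=\exp\int_\R\ell_q(\zeta)S(\zeta;s,z)\,d\omega,\qquad\Phi_q=\int_w^v\sgn(\omega)\phi_q(\omega)\,d\omega .
\]
We have $|\ell_q(\zeta)|\lesssim\log(2+|q|+|\omega|)$ and $\Imm\ell_q(\zeta)=\sgn(\omega)\phi_q(\omega)+O(1/\br\omega)$. So \eqref{S} yields
\begin{equation}\label{W}
\log|W_q(s,z)|=-\Phi_q+O\bigl(\log(2+|q|+|v|+|w|)\bigr).
\end{equation}
This also holds with $m$ in place of $z$, and $w=0$.

By complex conjugation it is enough to consider $v\ge0$, and we do so from now on. Let $d$ be the distance from $w$ to $[0,v]$. By \eqref{S} and \eqref{phi},
\begin{equation}\label{basic}
|S(z;s,m)|\lesssim e^{-2\pi d},\qquad-\Phi_q\le2\delta v+\tfrac{3\pi}2d .
\end{equation}
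The second bound holds for $q\in\Omega_{1,\delta}$, and also for $q\in\Omega_{N,\delta}$ if $v\wedge w\ge N$.

\begin{lem}\label{repr}
We have $M(s)=M(m)W_0(s,m)$, and $\bigl|\log|M(s)|+\gamma v\bigr|\le\eps v+C_\eps$ for every $\eps>0$. For $0<t<\infty$ and $x>0$,
\begin{equation}\label{Mt}
M_t(x,s)=M(s)+U_t(x,v)+\int_\R Q_t(v,w)\,x^z\,dw,
\end{equation}
where, for any $\delta\in(0,\delta_0]$,
\[
U_t=\frac1{2\pi\ii}\int_{\Gamma_{1,\delta}}e^{qt}W_q(s,m)R_q(m)\,dq,\qquad Q_t=\frac{S(z;s,m)}{2\pi\ii}\int_{\Gamma_{1,\delta}}e^{qt}\frac{W_q(s,z)}{q+\psi(z)}\,dq .
\]
Here $R_q(m)$ is the rational function of $q$ determined by $R_q(0)=1/q$ and \eqref{res}.
\end{lem}

\begin{proof}
\textbf{1.} Let $q\ge0$ be real. Then $\ell_q$ is holomorphic for $0<\Ree\zeta<2u$, and $|\Imm\ell_q|\le\pi$. Take $\beta_0\in(m,\beta_1)$. For $b\in\{\beta_0,\beta_2\}$, the function
\[
\Psi_b(y)=\int_\R\ell_q(b+\ii\omega)S(b+\ii\omega;y,m)\,d\omega
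\]
is holomorphic for $b-1<\Ree y<b$. On the overlap of the two strips, no pole of $S$ lies between the lines of integration. So the two functions agree there and define one function $\Psi$, with $\Psi(m)=0$. If $\beta_0<\Ree y<\beta_2$, the only pole between the lines is $y$, and its residue gives
\[
\Psi(y)-\Psi(y-1)=\ell_q(y).
\]
By \eqref{S}, $|e^{-\Psi(y)}|\lesssim e^{3\pi|\Imm y|/2}$ for $\beta_1-1\le\Ree y\le\beta_1$.

\step{2.} The functions $M$ and $R_q$, $q>0$, are holomorphic and bounded on this strip. For $q=0$, the function $F=Me^{-\Psi}$ satisfies $F(z)=F(z-1)$ by \eqref{rec}. So \eqref{cauchy} gives $M(s)=M(m)W_0(s,m)$. Moreover $M(m)=m!/(\psi(1)\cdots\psi(m))\asymp1$, and $\phi_0(\omega)\to\gamma$ as $|\omega|\to\infty$. The estimate of $\log|M|$ now follows from \eqref{W}.

For $q>0$, the function $F=R_qe^{-\Psi}$ satisfies $F(z)-F(z-1)=x^ze^{-\Psi(z)}/(q+\psi(z))$ by \eqref{res}. So \eqref{cauchy} gives
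\[
R_q(s)=W_q(s,m)R_q(m)+\int_\R\frac{W_q(s,z)\,x^z}{q+\psi(z)}S(z;s,m)\,dw .
\]

\step{3.} By \eqref{size}, \eqref{W} and \eqref{basic}, the right-hand side is meromorphic in $q\in\Omega_{1,\delta_0}$ and grows at most polynomially. Its only pole is a simple pole at zero, with residue $W_0(s,m)M(m)=M(s)$. For large $j$, the function $q^{-j}R_q(s)$ is integrable on $\Ree q=1$, and its inverse Laplace transform is the $j$-fold primitive of $t\mapsto M_t(x,s)$. Move the contour to $\Gamma_{1,\delta}$ and differentiate $j$ times in $t$. Fubini's theorem then gives \eqref{Mt}.
\end{proof}

\subsection{Comparison of two transition laws}

\begin{prop}\label{comp}
In the setting of Theorem~\ref{main}, fix $\beta,\beta_1,\beta_2$ as above. For large $n$ and all $x>0$, $t\in[\Delta_n,\infty]$, the functions $M^j_t(x,\beta+\ii\,\cdot)$ are integrable, and
\[
|M^1_t(x,\beta+\ii v)-M^0_t(x,\beta+\ii v)|\le\Lambda_n(1+x)^{\beta_1}\br v^{-2},\qquad v\in\R .
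\]
Here $\Lambda_n=n^{-\gamma\kappa+o(1)}$ in case (a). In case (b), $\Lambda_n=O(1/n)$ if $\kappa_1$ is large enough, depending on the family and on $\beta,\beta_1,\beta_2$.
\end{prop}

\begin{proof}
Write $V=V_n$, $\Delta=\Delta_n$, $\bar v=\max\{v,|w|\}$ and $\lambda(y)=\min\{y,\Delta y^\alpha\}$. Note that
\begin{equation}\label{geom}
|w|=d+(v\wedge w)_+,\qquad\bar v\le v+d .
\end{equation}
The symbol $\Pi$ denotes factors of the form $C(2+\bar v+1/\Delta)^C$. In Steps 1--5 we take $t<\infty$ and study $Q_t$. The parameter $\delta$ will always satisfy $1/\delta\le\Pi$.

\step{1. Two general bounds.} Put
\[
J_N=\sup_{q\in\Gamma_{N,\delta}}\exp\Bigl\{\frac t2\Ree q-\Phi_q-2\pi d\Bigr\}.
\]
The remaining factor $e^{t\Ree q/2}\le e^{-\Delta\delta|q|/4}$ integrates any fixed power of $|q|$ to a factor $\Pi$. So \eqref{W} and \eqref{basic} give
\begin{equation}\label{Q1}
|Q_t|\le\Pi J_1 .
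\end{equation}
Suppose now that $v\wedge w\ge N\ge1$. Define $W_q^N$ like $W_q$, but integrate only over $\omega\ge N$. By \eqref{S}, the omitted integral is $O(e^{-2\pi(v\wedge w-N)}\log(2+|q|+\bar v))$. Since $|1-e^{y}|\le|y|e^{|y|}$, on $\Gamma_{1,\delta}$ we have
\[
|W_q-W_q^N|\lesssim e^{-2\pi(v\wedge w-N)}(2+|q|+\bar v)^C\,|W_q| .
\]
By \eqref{size}, $W^N_q/(q+\psi(z))$ is holomorphic on the larger set $\Omega_{N,\delta}$, and $W_q^N$ satisfies \eqref{W} there. For this part of the integrand we move the contour to $\Gamma_{N,\delta}$. The result is
\begin{equation}\label{Q2}
|Q_t|\le\Pi\bigl(e^{-2\pi(v\wedge w-N)}J_1+J_N\bigr).
\end{equation}

\step{2. A rough bound at all frequencies.} We show that, for some $c_1>0$,
\begin{equation}\label{rough}
|Q_t|\le\Pi e^{-c_1\lambda(\bar v)} .
\end{equation}
Let $v\ge4$ and take $\delta=\delta_1\lambda(v)/v$, where $\delta_1=\min\{c_0/288,\delta_0/96\}$.

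Suppose first that $w\le v/2$. Using the full lower bound \eqref{phi} on $[v/2,v]$, we get
\[
-\Phi_q\le2\delta v+\tfrac{3\pi}2d-\tfrac{c_0}8\,v\min\{1,v^\alpha/|q|\}.
\]
If $|q|\le12v/\Delta$, the last term is at most $-c_0\lambda(v)/96\le-3\delta v$. Otherwise $t\Ree q/2\le-3\delta v$ on $\Gamma_{1,\delta}$. Hence $J_1\le e^{-\delta v-\pi d/2}$, and we apply \eqref{Q1}.

If $w>v/2$, we apply \eqref{Q2} with $N=v/4$. Here $2\pi(v\wedge w-N)\ge\pi v/2\ge3\delta v$. On $\Gamma_{N,\delta}$ we have $t\Ree q/2\le-\delta_0\Delta v^\alpha/32\le-3\delta v$. By \eqref{basic}, both terms in the bracket in \eqref{Q2} are at most $e^{-\delta v-\pi d/2}$.

In both cases $|Q_t|\le\Pi e^{-\delta_1\lambda(v)-\pi d/2}$. For $v<4$ this follows from \eqref{basic} and \eqref{Q1} with $\delta=\delta_0$. By \eqref{geom}, $\lambda(\bar v)\le4\lambda(v)+4d$, and \eqref{rough} follows. Using half of the exponent to absorb powers of $\bar v$, we obtain, for any $y\ge0$,
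\begin{equation}\label{tail}
|Q_t|\le n^{o(1)}e^{-c_1\lambda(y)/2}\br{\bar v}^{-4}\qquad\text{if }\bar v\ge y .
\end{equation}

\step{3. A sharp bound in case (a).} Let $\bar v\le C_1V$, where $C_1=2\pi/c_1$, and take $\delta=\delta_0$. Then $\Pi=e^{o(V)}$ and $\Phi_q=O(V)$. By \eqref{sparse}, $\varrho=(\Delta V^{\alpha-1})^{-1/2}\to0$.

Let $q\in\Gamma_{1,\delta_0}$. If $|q|\ge\varrho V^\alpha$, then $t\Ree q/2\le-\delta_0V/(4\varrho)$, which dominates every term of order $V$. If $|q|\le\varrho V^\alpha$, then $q/\psi(\zeta)\to0$ uniformly in $|\omega|\ge\eps V$, for each $\eps>0$. By (B2), $\phi_q(\omega)\to\gamma$ uniformly there, and so $\Phi_q=\gamma(v-|w|)+o(V)$. Consequently
\begin{equation}\label{J1}
J_1\le\exp\{-\gamma(v-|w|)-2\pi d+o(V)\}.
\end{equation}
For $N=\eps V\le v\wedge w$, we have $J_N\le\exp\{-\delta_0\Delta(\eps V)^\alpha/2+O(V)\}$, which is eventually smaller than $e^{-CV}$ for every $C$. Apply \eqref{Q2} if $v\wedge w\ge\eps V$ and \eqref{Q1} otherwise. Since $\eps$ is arbitrary, \eqref{J1} and \eqref{geom} give
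\begin{equation}\label{sharp}
|Q_t|\le\exp\{-\gamma v-(2\pi-\gamma)|w|+o(V)\},\qquad\bar v\le C_1V .
\end{equation}

\step{4. The difference at low frequencies.} Let $\bar v\le V$ and $q\in\Omega_{1,\delta_0}$. By \eqref{size}, $|\ell_q^1-\ell_q^0|\lesssim1$ on the whole line. By \eqref{close}, $|\ell_q^1-\ell_q^0|\lesssim e^{-2\pi V}$ for $|\omega|\le V$. Hence \eqref{S} gives
\begin{equation}\label{ratio}
\frac{W_q^1(s,z)}{W_q^0(s,z)}=1+O\bigl(e^{-2\pi(V-\bar v)}\bigr),\qquad\frac{q+\psi_0(z)}{q+\psi_1(z)}=1+O(e^{-2\pi V}).
\end{equation}
Therefore, with $J_1$ computed for $\psi_0$ and $\delta=\delta_0$,
\begin{equation}\label{diff}
|Q_t^1-Q_t^0|\le\Pi e^{-2\pi(V-\bar v)}J_1 .
\end{equation}

\step{5. Combining the bounds.} Consider case (a). For $\bar v\le V$, \eqref{diff}, \eqref{J1} and \eqref{geom} give
\[
|Q^1_t-Q_t^0|\le\exp\{-2\pi(V-v)-\gamma(v-|w|)+o(V)\}.
\]
The difference also obeys the bound \eqref{sharp}. The geometric mean of the two bounds is
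\[
\exp\{-\gamma v-\pi(V-v)-(\pi-\gamma)|w|+o(V)\}\le e^{-\gamma V+o(V)},
\]
because $\gamma<\pi$. For $V<\bar v\le C_1V$, \eqref{sharp} alone gives $e^{-\gamma V+o(V)}$. For $\bar v>C_1V$ we use \eqref{tail}, noting that $c_1\lambda(C_1V)/2=\pi V$ for large $n$.

Consider case (b). For $\bar v\le V/2$, \eqref{basic} gives $J_1\le e^{V/4}$, so the right-hand side of \eqref{diff} is at most $n^{o(1)}e^{-V}$. For $\bar v>V/2$ we use \eqref{tail}. Here $\lambda(V/2)\ge\frac14\min\{\kappa_1,\kappa_1^\alpha\}\log n$.

Since $V=n^{o(1)}$, in both cases $|Q_t^1-Q_t^0|\le\Lambda_n\br{\bar v}^{-4}$, with $\Lambda_n$ as in the statement. Integration in $w$ gives the required bound for the last term of \eqref{Mt}.

\step{6. The other two terms.} On $\Gamma_{1,\delta}$, the recursion \eqref{res} gives
\[
|R_q^j(m)|\lesssim(1+x)^m,\qquad|R^1_q(m)-R_q^0(m)|\lesssim e^{-2\pi V}(1+x)^m .
\]
So $(1+x)^{-m}U_t$ satisfies \eqref{Q1} and \eqref{diff} with $w=d=0$. For $w=0$ the bound \eqref{Q2} was never used, and Steps 2--5 apply without change.

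Finally, \eqref{ratio} with $q=0$ and $m$ in place of $z$, together with the formula for $M(m)$, gives $|M^1(s)-M^0(s)|\lesssim e^{-2\pi(V-v)}|M^0(s)|$ for $v\le V$. By the decay estimate of Lemma~\ref{repr}, $|M^1(s)-M^0(s)|\le e^{-\gamma V+o(V)}\br v^{-2}$ for all $v$. This also covers $t=\infty$. The integrability of $M^j_t$ follows from \eqref{tail} with $y=0$ and the same decay estimate.
\end{proof}

\subsection{A lower bound for the transition density}

Let $f_t(x,\cdot)$ be the density of $\log X_t$ given $X_0=x$. It exists because $M_t(x,\beta+\ii\,\cdot)$ is integrable.

\begin{lem}\label{dens}
Assume also (B3). For fixed $\eps\in(0,1]$, all $\Delta>0$, $t\in[\Delta,\infty]$, $x>0$, and almost all $y$,
\[
\frac1{f_t(x,y)}\lesssim(1+1/\Delta)^{2u+2}(1+x)^\eps\bigl(e^{-(1+\eps)y}+e^{(2u+\eps)y}\bigr).
\]
\end{lem}

\begin{proof}
\textbf{1.} By (B3), $\xi$ is the sum of a compound Poisson process $Z$ with L\'evy density $\nu_*/K$ and an independent L\'evy process. Let $E_h$ be the event that $\sup_{\tau\le h}|\xi_\tau|\le1$ and $Z$ has no jump in $(0,h]$. The martingale $e^{-u\xi_h+h\psi(u)}$ has mean one and variance $e^{h(2\psi(u)-\psi(2u))}-1=O(h)$ as $h\to0$. By Doob's inequality, there is $h_0\in(0,1]$, common to the family, with $\PP(E_{h_0})\ge3/4$.

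Let $t<\infty$, $h_1=\min\{h_0,\Delta/2\}$ and $h\le h_1$. The variable $X_{t-h}$ is stochastically larger than $A_{h_1}$, and $A_{h_1}\ge h_1/e$ on $E_{h_0}$. Together with Lemma~\ref{mom} and Markov's inequality, this gives
\begin{equation}\label{loc}
\PP_x\{h_1/e\le X_{t-h}\le C(1+x)\}\ge1/2 .
\end{equation}

\step{2.} Decompose according to the time $t-h$ and the size $j$ of the last jump of $Z$ before $t$. Let a tilde denote an independent copy. The Mecke formula for Poisson processes gives, for Borel sets $I$,
\[
\PP_x\{\log X_t\in I\}\ge\frac1K\int_0^{h_1}\!\!\int_\R\PP_x\Bigl\{\log\bigl(X_{t-h}e^{-j-\tilde\xi_h}+\tilde B_h\bigr)\in I,\ \tilde E_h\Bigr\}\nu_*(j)\,dj\,dh .
\]
Change the variable from $j$ to $y=\log(X_{t-h}e^{-j-\tilde\xi_h}+\tilde B_h)$, and note that $|dj/dy|\ge1$. On $\tilde E_h$ we have $\tilde B_h\le e^2h$. If $h\le e^{y-2}/2$, then $y$ is attained, at a point $j=\log X_{t-h}-y+O(1)$. By \eqref{loc},
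\[
f_t(x,y)\gtrsim\min\{h_1,e^y\}\,\inf\bigl\{\nu_*(j):\ \log h_1-C\le j+y\le\log(1+x)+C\bigr\}.
\]
Since $1/\nu_*(j)\lesssim e^{\eps j}+e^{-(2u+\eps)j}$, the claim follows for finite $t$. For the stationary density, integrate the lower bound on $f_1(x,y)$ over a bounded set of $x$ whose stationary probability is at least $1/2$.
\end{proof}

\end{document}
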